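\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HY}{\mathrm{HY}}
\newcommand{\IL}{\mathrm{IL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{A Note on Asynchronous Information: Unbiased Estimators as Hedges and the Exact Cost of Nonextant Data Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hayashi--Yoshida (HY) estimator cancels the middle price of any three consecutive observations that come from the same asset. Under Poisson sampling at rates $a$ and $b$, these \emph{nonextant data points} form a fraction $f(a,b)\ge1/4$ of the data. We determine how much information they carry. To do so we solve the efficiency problem for covariation in the nonparametric model where volatility and observation times may both react to the past.

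We first prove that every unbiased estimator in this model is a \emph{hedge}: the product of the terminal prices minus the gains of a strategy that trades each asset at its own observation times. We then find the exact local asymptotic minimax risk, both over all estimators and over all estimators that ignore the nonextant prices. Each bound is attained by an adaptive, exactly unbiased, linear-time algorithm.

At correlation $\rho$, the nonextant prices hold a fraction of the information between $2\rho^2f/(1+\rho^2)$ and $2\rho^2/(1+\rho^2)$. As $|\rho|\to1$ this fraction tends to $3f/(1+2f)$, so that losing a quarter of the data loses half of the information. The HY-estimator meets the efficiency bound only when $\rho=0$.
\end{abstract}

\section{Introduction}

In \cite{G}, Georgiadis studied the observations that cancel out of the covariation estimator of Hayashi and Yoshida \cite{HY05}. He called them \emph{nonextant} and showed that, when two assets are observed at independent Poisson times with rates $a$ and $b$, their long-run proportion is
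\[
f=f(a,b)=\Big(\frac a{a+b}\Big)^3+\Big(\frac b{a+b}\Big)^3\ge\frac14 .
\]
He raised the question of whether this loss of data is a loss of information, and called for a measure of efficiency that would capture it.

A fair answer must respect the two properties for which the HY-estimator is used. For martingale prices it remains unbiased
\begin{itemize}
\item however the volatility varies, even from one observation to the next;
\item when the observation times depend on the prices.
\end{itemize}
We therefore allow the adversary of \cite{G} to move the covariance matrix and the two rates by at most $\delta$, at every instant and with full knowledge of the past. We prove three results about this model.

\begin{enumerate}
\item \emph{Unbiased estimators are hedges} (Theorem~\ref{thm:rigid}). For every horizon $T$ and every $\delta>0$, a square-integrable unbiased estimator equals $X^1_TX^2_T$ minus the gains from trading each asset at its own observation times.
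\item \emph{The exact minimax risk} (Theorem~\ref{thm:minimax}). As $T\to\infty$ and then $\delta\to0$, the minimax mean squared error per unit time over all estimators, biased or not, tends to the constant $V$ in \eqref{eq:V}. If the nonextant prices are withheld, it tends to the constant $V^\circ$ in \eqref{eq:Vo}. Both are attained without knowledge of the parameters.
\item \emph{Data loss forces information loss} (Theorem~\ref{thm:loss}). For unit variances,
\[
V^\circ-V\ \ge\ 4\rho^2\Big(\frac1a+\frac1b\Big)f(a,b),
\]
with equality in the limit $|\rho|\to1$. The HY variance never exceeds $2V^\circ$, whereas its ratio to $V$ is unbounded. Beyond a factor of two, the inefficiency of the HY-estimator is thus entirely due to its nonextant points.
\end{enumerate}
For $a=b=1$, for instance, the HY variance is $4+3\rho^2$, while $V\le2+2\sqrt{1-\rho^2}$.

Earlier work falls into three groups. The first analyses the HY-estimator itself. It covers the limit law \cite{HY08,HY11}, sampling at stopping times \cite{HK,PM}, the telescoped form \cite{Bi}, second-order expansions \cite{DY} and moderate deviations \cite{DjY}. An optimality statement in \cite{DY} is discussed in Remark~\ref{rem:DY}.

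The second group improves on the estimator in other models. Kanatani \cite{Ka} optimises weighted sums of cross products. Ogihara and Yoshida \cite{OY} and Ogihara \cite{O} obtain efficient estimators for parametric diffusions sampled independently of the prices, and find a smaller variance than that of HY. These are the closest efficiency results that we know. Bibinger, Hautsch, Malec and Rei\ss\ \cite{BHMR} obtain the semiparametric bound under microstructure noise, where the rate is slower and asynchronicity has no first-order effect. We know of no earlier efficiency bound for covariation with nonparametric volatility and endogenous asynchronous times, and of no earlier evaluation of the information in the nonextant prices.

The third group supplies ideas that we use. Bergomi \cite{Be} derives an asynchronous correlation estimator from the profit and loss of a delta hedge, and hedging errors are well known to be close relatives of realized-variance errors \cite{Fu}. Choosing the best hedge is a variance-optimal hedging problem \cite{Sch}, which we solve by the usual separation of filtering and control \cite{Wo}. Theorem~\ref{thm:rigid} is in the spirit of Hoeffding's description of unbiased estimators of zero under moment constraints \cite{Ho}.

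\subsection{Structure of paper}

We begin by defining hedges, recognising the HY-estimator as one, and improving it in a small example. Second, we introduce the adaptive adversary and prove that it leaves no unbiased estimators other than hedges. Third, we compute the cheapest hedge, with and without the nonextant prices, and turn it into an algorithm. Finally, we prove the minimax theorem and compare information loss with data loss. The appendix contains the stability analysis of the algorithm. Throughout, there are two assets, and prices are continuous martingales observed without noise.

\section{Definitions, examples and results}

\subsection{Our version: estimators as hedges}

The prices form a continuous martingale $X=(X^1,X^2)^\top$ with $X_0=0$ and $d\langle X\rangle_t=\Sigma_t\,dt$. The target is $\theta=\langle X^1,X^2\rangle_T$. Both prices are seen at times $0$ and $T$. In between, $X^l$ is seen at the jumps of an adapted counting process $N^l$, and $N^1,N^2$ have no common jump. The observation times of $X^l$ form the partition $\Pi^{(l)}$.

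Merge the jump times into \emph{points} $t_1<\dots<t_n$, and put $t_0=0$, $t_{n+1}=T$ and $\tau_k=t_k-t_{k-1}$. The \emph{label} $l_k\in\{1,2\}$, also written $A$ or $B$, is the asset seen at $t_k$. We write $l'=3-l$ for the other label. The points and their labels form the \emph{schedule}, and a \emph{run} is a maximal string of consecutive points with the same label. The \emph{history} at $t_k$ is $o_k=(t_j,l_j,X^{l_j}_{t_j})_{j\le k}$. An \emph{estimator} is a measurable function of the data $(o_n,X_T)$.

A point is \emph{nonextant} if it is neither first nor last in its run, that is, if it is the middle of $AAA$ or $BBB$. Apart from boundary points, this is the characterisation in \cite{G}. An estimator is \emph{blind} if it does not depend on the prices at nonextant points. It may still use the whole schedule.

A \emph{strategy} is a process $H=(H^1,H^2)^\top$ that equals $H_k$ on $(t_k,t_{k+1}]$, where $H_k$ is a function of $o_k$ and differs from $H_{k-1}$ at most in coordinate $l_k$. It is \emph{blind} if it changes only at the first points of runs and uses no nonextant price. The \emph{hedge} associated with $H$ is
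\[
\hat\theta(H)=X^1_TX^2_T-\int_0^TH_t^\top dX_t .
\]
Since $H^l$ is constant on each interval of $\Pi^{(l)}$, the integral is a finite sum of observed quantities. If $H$ is blind, the sum telescopes and $\hat\theta(H)$ is blind. By It\^o's formula,
\begin{equation}\label{eq:err}
\hat\theta(H)-\theta=\int_0^Te_{t-}^\top dX_t,\qquad e_t=JX_t-H_{t+},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation}
Whatever the volatility and the observation times, a hedge is therefore unbiased, meaning $\E(\hat\theta(H)-\theta)=0$, as soon as its \emph{cost} $\E\int_0^Te^\top\Sigma_te\,dt$ is finite. The cost is its mean squared error.

\subsection{Original version}

The HY-estimator is the sum of $\Delta X^1(I)\Delta X^2(I')$ over overlapping intervals $I$ of $\Pi^{(1)}$ and $I'$ of $\Pi^{(2)}$. The sum over all pairs is $X^1_TX^2_T$. The increments of $X^2$ over the intervals lying wholly before $I$ add up to the last price of $X^2$ known when $I$ begins, and the same holds with the assets exchanged. Hence the HY-estimator is the hedge with
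\[
H^l_k=\text{the last observed price of }X^{l'}\qquad(l=l_k).
\]
This strategy is blind, because during a run it receives no new price of the other asset and so does not trade.

\subsection{Concrete example}

Let $X$ be a Brownian motion with unit variances and correlation $\rho$. Take $\Pi^{(1)}=(0,1,2,3,4)$ and $\Pi^{(2)}=(0,4)$. The HY-estimator is $X^1_4X^2_4$, with variance $16+16\rho^2$.

Holding $X^1_k$ units of the first asset on $(k,k+1]$ yields the gain $G=\sum_{i<j}\xi_i\xi_j$, where $\xi_1,\dots,\xi_4$ are the increments of $X^1$. This gain has variance $6$, and its covariance with $X^1_4X^2_4$ is $12\rho$. The estimator $X^1_4X^2_4-cG$ is unbiased for every constant $c$ and every bounded volatility. At $c=2\rho$ its variance is $16-8\rho^2$.

\begin{remark}\label{rem:DY}
Proposition~1 of \cite{DY} states that the HY-estimator has the least quadratic risk among unbiased estimators. Its proof uses completeness of the Gaussian family in which the covariance matrix of all the increments is unrestricted. The example shows that the conclusion does not carry over to the diffusion model, where disjoint increments are uncorrelated.
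\end{remark}

\subsection{Adaptive $(a,b)$-adversary, endogenous inputs}

An \emph{adversary} is a filtered probability space carrying $(X,N^1,N^2)$ as above, where $N^1$ and $N^2$ have intensities $a_t$ and $b_t$. Put $\vartheta_t=(\Sigma_t,a_t,b_t)$. A \emph{parameter} is a constant triple $\vartheta=(\Sigma,a,b)$ with $\Sigma$ positive definite and $a,b>0$. For small $\delta\geq0$, let
\[
\mathcal A_T(\vartheta,\delta)=\{\text{adversaries with }|\vartheta_t-\vartheta|\le\delta\text{ on }[0,T]\}.
\]
When $\delta=0$, the L\'evy--Watanabe characterisation \cite[Section II.6]{IW} shows that $X$ is a Brownian motion, that $N^1,N^2$ are Poisson processes, and that the three are independent. This is the $(a,b)$-asynchronous adversary of \cite{G}. We denote its law by $\PP_\vartheta$ or $\PP$.

Unless stated otherwise, we scale the prices so that $\Sigma_{11}=\Sigma_{22}=1$ and $\Sigma_{12}=\rho$. For general $\Sigma$, all risks are multiplied by $\Sigma_{11}\Sigma_{22}$. We write
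\[
\lambda_1=a,\quad\lambda_2=b,\quad\lambda=a+b,\quad p=a/\lambda,\quad q=b/\lambda,\quad\chi=1-\rho^2,
\]
and $\tilde N^l_t=N^l_t-\lambda_lt$. Thus $f=1-3pq$ and $1/a+1/b=1/(\lambda pq)$. Under $\PP$, the variance of the HY-estimator is $V_{\HY}T+o(T)$, where by \cite[Theorem 3]{HY08} or \cite[Theorem 4.4]{DjY}
\begin{equation}\label{eq:VHY}
V_{\HY}=\frac{2(1+\rho^2)}{\lambda pq}-\frac{2\rho^2}{\lambda}.
\end{equation}

\subsubsection{Simple perturbations}

The lower bounds need only the following adversaries. Fix a finite set $S\subset[0,T]$ containing $0$ and $T$. The \emph{knots} are the elements of $S$ together with the points $t_k$. The \emph{skeleton} consists of the schedule and of both prices at every knot.

A \emph{simple perturbation} is a bounded process $h=(G,h^1,h^2)$, with $G$ a symmetric matrix, whose value on each interval $(s,s']$ between consecutive knots is a function of the skeleton up to $s$. For small $|\varepsilon|$, let $\PP_\varepsilon$ be the adversary with
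\[
\Sigma_t=\Sigma+\varepsilon G_t,\qquad a_t=a(1+\varepsilon h^1_t),\qquad b_t=b(1+\varepsilon h^2_t).
\]
It is built from knot to knot, using a fresh Brownian motion and fresh exponential clocks. For any $\delta>0$, it belongs to $\mathcal A_T(\vartheta,\delta)$ once $|\varepsilon|$ is small.

\begin{lem}\label{lem:score}
Let $\ell_j$, $\xi_j$ and $G_j$ be the length, the increment of $X$ and the value of $G$ on the $j$th interval between knots. The density $\Lambda_\varepsilon=d\PP_\varepsilon/d\PP$ of the skeleton satisfies $(\Lambda_\varepsilon-1)/\varepsilon\to\phi_h$ in $L^2(\PP)$, where
\[
\phi_h=\frac12\sum_j\Big(\frac{\xi_j^\top\Sigma^{-1}G_j\Sigma^{-1}\xi_j}{\ell_j}-\tr\Sigma^{-1}G_j\Big)+\sum_l\int_0^Th^l\,d\tilde N^l .
\]
On any sub-$\sigma$-field $\mathcal D$ of the data, the family $(\PP_\varepsilon)$ is differentiable in quadratic mean at $0$. Its score $\E[\phi_h\mid\mathcal D]$ is linear in $h$.
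\end{lem}

\begin{proof}
Write $\varphi(\cdot\,;Q)$ for the centred normal density with covariance $Q$. By construction,
\[
\Lambda_\varepsilon=\prod_j\frac{\varphi(\xi_j;\ell_j(\Sigma+\varepsilon G_j))}{\varphi(\xi_j;\ell_j\Sigma)}\prod_l\exp\Big(\int\log(1+\varepsilon h^l)\,dN^l-\varepsilon\lambda_l\int h^l\,dt\Big).
\]
Hence $|\partial_\varepsilon\log\Lambda_\varepsilon|\le CZ$ with $Z=\sum_j(1+|\xi_j|^2/\ell_j)$, and $|\Lambda_\varepsilon-1|\le C|\varepsilon|Ze^{C|\varepsilon|Z}$. The number of terms in $Z$ is a constant plus a Poisson variable. Given the schedule, the $\xi_j/\sqrt{\ell_j}$ are independent $N(0,\Sigma)$. So $Z$ has an exponential moment, and dominated convergence gives the $L^2$ limit.

The limit passes to conditional expectations. For any density $\Lambda$ we have $\sqrt\Lambda-1=(\Lambda-1)/(1+\sqrt\Lambda)$, which gives differentiability in quadratic mean. Finally, enlarging $S$ does not change the law of the data. Two perturbations can therefore be written with the same $S$, and for fixed $S$ the map $h\mapsto\phi_h$ is linear.
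\end{proof}

\subsection{Unbiased estimators are hedges}

Perturbing the rates will force the conditional mean of an unbiased estimator of zero to be continuous. Perturbing the covariance will force it to be affine in the prices.

\begin{lem}\label{lem:rigid}
Let $U\in L^2(\PP)$ be a function of the data with $\E[U\phi_h]=0$ for every simple perturbation $h$. Then $U=\E U+\int_0^TH^\top dX$ almost surely, for a strategy $H$ with $\E\int_0^T|H|^2dt<\infty$. If $U$ is blind, then $H$ can be taken blind.
\end{lem}

\begin{proof}
Let $(\F_t)$ be the completed filtration of $(X,N^1,N^2)$ and let $M_t=\E[U\mid\F_t]$.

\emph{Step 1: $M$ is continuous.} Take $G=0$ and $h^l=\zeta\one_{(s,t]}$, where $\zeta$ is a bounded function of the schedule up to $s$ and of finitely many values of $X$ on $[0,s]$. Such integrands span a dense subspace of the square-integrable predictable processes. So $U$ is orthogonal to every square-integrable integral against $\tilde N^1$ or $\tilde N^2$. Every square-integrable martingale of this filtration is a constant plus integrals against $X$, $\tilde N^1$ and $\tilde N^2$ \cite[Section II.6]{IW}. Hence $M-\E U$ is an integral against $X$ alone, and $M$ is continuous.

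\emph{Step 2: between points, $M$ solves the heat equation.} For a history $o$, let $U_o(x)$ be the value of $U$ when no further point occurs and $X_T=x$. Put
\[
W_o(s,x)=\int U_o(y)\,\varphi(y-x;(T-s)\Sigma)\,dy,\qquad W_o(T,\cdot)=U_o .
\]
Given $o_k$, the event that no further point occurs has probability at least $e^{-\lambda T}$ and is independent of $X$. For almost every $o_k$, the function $U_{o_k}$ is therefore square integrable against a normal law whose covariance is at least $(T-t_k)\Sigma$. Thus $W_{o_k}$ is finite and smooth on $(t_k,T)\times\mathbb R^2$.

Fix $s$, and let $o(s)$ be the history at time $s$. The process $D_t=e^{\lambda(t-s)}\one\{\text{no point in }(s,t]\}$ satisfies $dD=-D_-\,d(\tilde N^1+\tilde N^2)$. By Step~1,
\[
M_s=\E[UD_T\mid\F_s]=W_{o(s)}(s,X_s).
\]
Using rational $s$ and continuity, we get almost surely $M_t=W_{o_k}(t,X_t)$ for all $k$ and all $t\in(t_k,t_{k+1}]$.

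\emph{Step 3: $W_o$ is affine.} Fix $s\in(0,T)$. Let $\sigma$ be the first point after $s$, or $T$ if there is none. Take $S=\{0,s,T\}$ and $h=(\Gamma\one_{(s,\sigma]},0,0)$, where $\Gamma$ is a bounded symmetric function of $(o(s),X_s)$. Given $\F_s$ and $\sigma$, the increment $X_\sigma-X_s$ is $N(0,(\sigma-s)\Sigma)$. Differentiating the identity
\[
W_o(s,x)=\int W_o(\sigma,y)\,\varphi(y-x;(\sigma-s)\Sigma)\,dy
\]
twice in $x$ gives
\[
0=\E[U\phi_h]=\E[M_\sigma\phi_h]=\tfrac12\,\E\big[(\sigma-s)\tr\big(\Gamma\,\nabla^2W_{o(s)}(s,X_s)\big)\big].
\]
Since $\sigma$ is independent of $\F_s$ and $\Gamma$ is arbitrary, the Hessian vanishes almost surely.

Given $o_k$ with $t_k<s$, the event $\{t_{k+1}>s\}$ has positive probability and is independent of $X_s$, which has a positive density. So for almost every $o_k$, the function $W_{o_k}(s,\cdot)$ is affine for all rational $s\in(t_k,T)$. Gaussian convolution fixes affine functions, so this function does not depend on $s$. By martingale convergence it equals $U_{o_k}$ almost everywhere. Write it as $c_k+H_k^\top x$, where $c_k$ and $H_k$ are functions of $o_k$. Then
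\[
M_t=c_k+H_k^\top X_t\quad\text{on }[t_k,t_{k+1}].
\]
It follows that $U-\E U=\int H^\top dX$. Also $\E\int|H|^2dt<\infty$, because $\E\langle M\rangle_T<\infty$.

\emph{Step 4: $H$ is a strategy.} Let $l=l_k$. Continuity at $t_k$ gives
\[
c_k-c_{k-1}+(H_k-H_{k-1})^\top X_{t_k}=0 .
\]
Given $o_k$, every term here is known except $X^{l'}_{t_k}$, which has positive conditional variance. Hence $H^{l'}_k=H^{l'}_{k-1}$. With $z=X^l_{t_k}$ and $\pi_k=H^l_k-H^l_{k-1}$, we obtain
\begin{equation}\label{eq:trade}
c_k+H_k^\top x=c_{k-1}+H_{k-1}^\top x+\pi_k\,(x^l-z).
\end{equation}

\emph{Step 5: the blind case.} If $U$ is blind, then $U_{o_k}$, and hence $(c_k,H_k)$, involves no nonextant price before $t_k$. It remains to show that $\pi_k=0$ when $l_{k-1}=l_k$. On the event $\{l_{k-1}=l_k=l_{k+1}=l\}$, equation \eqref{eq:trade} and continuity at $t_{k+1}$ give
\[
\pi_k\,(X^l_{t_{k+1}}-z)=c_{k+1}-c_{k-1}+(H_{k+1}-H_{k-1})^\top X_{t_{k+1}} .
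\]
The right side does not involve $z$. Fix the schedule and the earlier prices. Then $(z,X_{t_{k+1}})$ has a positive density, so $\pi_k(z)(x^l-z)$ is almost everywhere a function of $x$ alone. Comparing coefficients, both $\pi_k(z)$ and $z\pi_k(z)$ are almost everywhere constant. Thus $\pi_k=0$ on this event. Finally, $\pi_k$ is a function of $o_k$, and given $o_k$ there is a positive probability that a next point exists and has label $l_k$. So $\pi_k=0$ almost surely on $\{l_{k-1}=l_k\}$.
\end{proof}

\begin{thm}\label{thm:rigid}
Let $T>0$ and $\delta>0$. If $\hat\theta\in L^2(\PP_\vartheta)$ is unbiased for every adversary in $\mathcal A_T(\vartheta,\delta)$, then $\hat\theta=\hat\theta(H)$ $\PP_\vartheta$-almost surely, for a strategy $H$ of finite cost. If $\hat\theta$ is blind, then $H$ can be taken blind.
\end{thm}

\begin{proof}
The statistic $U=X^1_TX^2_T-\hat\theta$ has mean zero under $\PP_\varepsilon$, for every $h$ and all small $\varepsilon$. By Lemma~\ref{lem:score}, $\E[U\phi_h]=0$. Apply Lemma~\ref{lem:rigid}.
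\end{proof}

\subsection{The cheapest hedge, with and without nonextant prices}

In this section we work under $\PP$. For a positive definite $2\times2$ matrix $Q$, let $\Sc_lQ$ be the matrix whose only nonzero entry is $Q_{l'l'}-Q_{12}^2/Q_{ll}$, in position $(l',l')$. Completing the square gives
\begin{equation}\label{eq:square}
x^\top Qx=Q_{ll}\Big(x^l+\frac{Q_{12}}{Q_{ll}}x^{l'}\Big)^2+x^\top(\Sc_lQ)x .
\end{equation}
Thus $x^\top(\Sc_lQ)x$ is a minimum of linear functions of $Q$, and $\Sc_l$ is monotone and concave.

\subsubsection{Trading coefficients}

Let $\kappa$ be the root in $[0,1)$ of $\kappa=\rho^2(p+q\kappa)(q+p\kappa)$. It exists and is unique because the right side is convex, nonnegative at $0$ and less than $1$ at $1$. Define the symmetric matrix $R$ by
\[
R_{11}=\frac1{a+b\kappa},\qquad R_{22}=\frac1{b+a\kappa},\qquad R_{12}=\frac\rho\lambda .
\]
Then $R_{12}^2=\kappa R_{11}R_{22}$, and substitution shows that
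\begin{equation}\label{eq:R}
\lambda R=\Sigma+a\,\Sc_1R+b\,\Sc_2R .
\end{equation}

For the blind problem, let $(\alpha,\beta)$ be the solution in $[1/b,\infty)\times[1/a,\infty)$ of
\begin{equation}\label{eq:ab}
\alpha=\frac1a+\frac1b-\frac{\rho^2}{a^2\beta},\qquad\beta=\frac1a+\frac1b-\frac{\rho^2}{b^2\alpha}.
\end{equation}
The right sides define a contraction of that quadrant with constant $\rho^2$, so there is exactly one solution. The matrices
\[
Q^1=\begin{pmatrix}\alpha&\rho/b\\\rho/b&1/b\end{pmatrix},\qquad Q^2=\begin{pmatrix}1/a&\rho/a\\\rho/a&\beta\end{pmatrix}
\]
satisfy
\begin{equation}\label{eq:Q}
Q^1=\Sigma/b+\Sc_2Q^2,\qquad Q^2=\Sigma/a+\Sc_1Q^1 .
\end{equation}
Put $\gamma_l=R_{12}/R_{ll}$ and $\gamma^\circ_l=Q^l_{12}/Q^l_{ll}$. Each of these numbers has the sign of $\rho$ and absolute value at most $|\rho|$.

\subsubsection{The unobserved price}

Gaussian conditioning shows that $F_k=\operatorname{Cov}(X_{t_k}\mid o_k)$ obeys $F_0=0$ and $F_k=\Sc_{l_k}(F_{k-1}+\tau_k\Sigma)$. Its only nonzero entry is the conditional variance $v_k$ of the unobserved price. Explicitly, $v_1=\chi\tau_1$ and
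\begin{equation}\label{eq:v}
v_k=\begin{cases}v_{k-1}+\chi\tau_k,&l_k=l_{k-1},\\ \tau_k-\rho^2\tau_k^2/(\tau_k+v_{k-1}),&l_k\ne l_{k-1}.\end{cases}
\end{equation}

\begin{lem}\label{lem:filter}
For the Poisson schedule on $[0,\infty)$, the limits
\[
\bar v_l=\lim_k\E[v_k\mid l_k=l],\qquad\bar v^\circ_l=\lim_k\E[v_k\mid l_k=l\ne l_{k-1}]
\]
exist and are continuous in $(\rho,a,b)$. The expected sum of $v_k$ over the points of label $l$ in $(0,t]$ is $\lambda_l\bar v_lt+O(1)$. Over the first points of $l$-runs it is $\lambda pq\,\bar v_l^\circ t+O(1)$. Moreover $0\le\bar v^\circ_l\le\bar v_l$, and
\begin{equation}\label{eq:vbounds}
1+\chi p/q\le1+a\bar v_1\le\lambda R_{22},\qquad1+\chi q/p\le1+b\bar v_2\le\lambda R_{11}.
\end{equation}
\end{lem}

\begin{proof}
The gaps $\tau_k$ are i.i.d.\ exponential, and the labels are i.i.d.\ and independent of the gaps. The map $v_{k-1}\mapsto v_k$ is $1$-Lipschitz, and $\rho^2$-Lipschitz when the label changes. Also, $v_k$ is at most the time since the other asset was last seen. Backward iteration on a two-sided Poisson schedule therefore gives an integrable stationary solution of \eqref{eq:v}. Its $L^1$ distance from $v_k$ decays geometrically in $k$, locally uniformly in the parameters. This proves the assertions about limits, continuity and sums.

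Conditioning on $l_{k-1}$ gives $\bar v_1=q\bar v_1^\circ+p(\bar v_1+\chi/\lambda)$, that is, $\bar v_1=\bar v^\circ_1+\chi p/b$. Since $v_k\ge\chi\tau_k$, we have $\bar v_1^\circ\ge\chi/\lambda$, and so $\bar v_1\ge\chi/b$.

For the upper bound we use Jensen's inequality, as in \cite{Si}. The matrices $E_k=\E[F_{k-1}+\tau_k\Sigma]$ satisfy
\[
E_1=\Sigma/\lambda\preceq R,\qquad E_{k+1}\preceq\Sigma/\lambda+p\,\Sc_1E_k+q\,\Sc_2E_k .
\]
By \eqref{eq:R} and induction, $E_k\preceq R$. The $(2,2)$ entry of $E_k$ tends to $(1+a\bar v_1)/\lambda$. The other label is symmetric.
\end{proof}

\subsubsection{The two constants}

We define
\begin{align}
V&=R_{11}(1+a\bar v_1)+R_{22}(1+b\bar v_2)+\frac{2\rho^2}\lambda,\label{eq:V}\\
V^\circ&=p\alpha(1+b\bar v^\circ_1)+q\beta(1+a\bar v^\circ_2)+(1+2\rho^2)\Big(\frac pb+\frac qa\Big).\label{eq:Vo}
\end{align}
For a general parameter, $V(\vartheta)$ and $V^\circ(\vartheta)$ denote these numbers multiplied by $\Sigma_{11}\Sigma_{22}$. Both are continuous in $\vartheta$.

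\begin{prop}\label{prop:cost}
There is $C=C(\vartheta)$ such that, for all $T$, every strategy costs at least $VT-C$ and every blind strategy costs at least $V^\circ T-C$. The strategy with $H_0=0$ and
\begin{equation}\label{eq:opt}
H^l_k=\E[X^{l'}_{t_k}\mid o_k]+\gamma_l\,(X^l_{t_k}-H^{l'}_{k-1})\qquad(l=l_k)
\end{equation}
costs at most $VT+C$. Applying \eqref{eq:opt} only at the first points of runs, with $\gamma_l^\circ$ in place of $\gamma_l$, gives a blind strategy that costs at most $V^\circ T+C$.
\end{prop}

\begin{proof}
Let $H$ have finite cost, and put $\mathcal C(t)=\E\int_0^te^\top\Sigma e\,ds$. At a point $t_k$ with label $l$, set
\[
u_k=e^l_{t_k}+\gamma_le^{l'}_{t_k}=X^{l'}_{t_k}-H^l_k+\gamma_l(X^l_{t_k}-H^{l'}_{k-1}),\qquad\bar u_k=\E[u_k\mid o_k].
\]
Only $X^{l'}_{t_k}$ is unknown given $o_k$, so $\E[u_k^2\mid o_k]=v_k+\bar u_k^2$.

Between points, $e^\top Re$ has drift $\tr(J\Sigma JR)=R_{11}+R_{22}+2\rho^2/\lambda$. The coordinate $e^{l'}$ does not jump at $t_k$. By \eqref{eq:square}, the jump of $e^\top Re$ there is
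\[
R_{ll}u_k^2+e_{t_k-}^\top(\Sc_lR-R)\,e_{t_k-}.
\]
By \eqref{eq:R}, the sum of the second terms has compensator $-\int e^\top\Sigma e\,ds$. Taking expectations and using Lemma~\ref{lem:filter}, we get
\begin{equation}\label{eq:identity}
\mathcal C(t)+\E[e_t^\top Re_t]=Vt+O(1)+e_0^\top Re_0+\E\sum_{t_k\le t}R_{l_kl_k}\bar u_k^2 ,
\end{equation}
where the $O(1)$ term does not depend on $H$.

Choose $C_1$ with $R\preceq C_1\Sigma$. Then $\mathcal C(t)+C_1\mathcal C'(t)\ge Vt-C_2$ for almost every $t$. Multiplying by $e^{t/C_1}$ and integrating gives $\mathcal C(T)\ge VT-VC_1-C_2$.

The strategy \eqref{eq:opt} is a linear recursion with bounded coefficients and a Poisson number of steps, so it has finite cost. It makes $e_0$ and every $\bar u_k$ vanish, and \eqref{eq:identity} gives $\mathcal C(T)\le VT+O(1)$.

For a blind strategy, replace $R$ by $Q^l$ whenever the latest point has label $l$. Before $t_1$, replace it by $(\Sigma+a\Sc_1Q^1+b\Sc_2Q^2)/\lambda$. The quadratic form now jumps only at the first points of runs. A $1$-run is ended at rate $b$ and a $2$-run at rate $a$, so by \eqref{eq:Q} the compensator is again $-\int e^\top\Sigma e\,ds$. The latest label is $1$ for an expected time $pt+O(1)$. Hence \eqref{eq:identity} holds with these matrices, with the sum restricted to first points of runs, and with $V$ replaced by
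\[
p\Big(\alpha+\frac{1+2\rho^2}b\Big)+q\Big(\beta+\frac{1+2\rho^2}a\Big)+\lambda pq\,(\alpha\bar v_1^\circ+\beta\bar v_2^\circ)=V^\circ .
\]
Both bounds follow as before.

It remains to see that the last strategy is blind. After the first point of a run, each further point changes the conditional mean of the unobserved price by $\rho$ times the observed increment. These changes telescope, so the nonextant prices drop out.
\end{proof}

\begin{remark}
The last paragraph shows where the value of a nonextant price lies. It adds nothing to later estimates of the unobserved price, but it offers an occasion to trade. The hedge \eqref{eq:opt} is a quadratic form in the observed prices. The coefficient of $(X^{l_k}_{t_k})^2$ is $g_k+\gamma_{l_k}$, where $g_k$ is the filter gain in Algorithm~1 below. Both summands have the sign of $\rho$, so for $\rho\ne0$ no data point cancels.
\end{remark}

\subsection{Algorithms}

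\subsubsection{The hedge for a given working parameter}

The following procedure computes \eqref{eq:opt} for general variances, in $O(n)$ arithmetic operations.

\medskip
\noindent\textbf{Algorithm 1.} Start with $\hat X=H=0\in\mathbb R^2$ and $F=0\in\mathbb R^{2\times2}$. For $k=1,\dots,n$, with $l=l_k$ and $x=X^l_{t_k}$:
\begin{enumerate}
\item set $F\gets F+\tau_k\Sigma$ and $g_k\gets F_{12}/F_{ll}$;
\item set $\hat X^{l'}\gets\hat X^{l'}+g_k(x-\hat X^l)$, then $\hat X^l\gets x$ and $F\gets\Sc_lF$;
\item set $H^l\gets\hat X^{l'}+\gamma_l\,(\Sigma_{l'l'}/\Sigma_{ll})^{1/2}\,(x-H^{l'})$.
\end{enumerate}
Return $X^1_TX^2_T$ minus the accumulated gains of $H$. The \emph{blind version} performs step~3 only at the first points of runs, and uses $\gamma_l^\circ$.

\subsubsection{Estimating the working parameter}

Fix a compact convex set $K$ of parameters and a perfect square $L$. Cut time into blocks $(jL,(j+1)L]$. Let $\check X^l_t$ be the price at the first point of the latest $l$-run begun by time $t$, or $0$ if there is none.

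For $j\ge1$, take the realized covariance matrix of $\check X$ on block $j-1$, sampled at spacing $\sqrt L$, together with the two point counts of that block. Divide by $L$ and project onto $K$. Call the result $\hat\vartheta_j$, and let $\hat\vartheta_0$ be any fixed element of $K$.

Run Algorithm~1, processing each run with the $\hat\vartheta_j$ of the block in which that run begins. Call the output $\hat\theta^*$, and call the output of the blind version $\hat\theta^\circ$. Both are hedges. The second is blind, because the $\hat\vartheta_j$ use no nonextant price and the working parameter is constant within each run. Below, $\osc_I\vartheta=\sup_{s,u\in I}|\vartheta_s-\vartheta_u|$.

\begin{thm}\label{thm:adaptive}
There are constants $L_0$ and $C$, depending only on $K$, such that the following holds for $L\ge L_0$ and for adversaries with $\vartheta_t\in K$.
\begin{enumerate}
\item[(a)] The estimator $\hat\theta^*$ is exactly unbiased, and $\E(\hat\theta^*-\theta)^2\le CT$.
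\item[(b)] Consider any sequence of adversaries with $T\to\infty$, $L\to\infty$, $L/T\to0$ and
\[
\omega:=\frac1T\int_0^T\E\,\osc_{[(t-2L)_+,t]}\vartheta\;dt\to0 .
\]
Then $\E(\hat\theta^*-\theta)^2=\E\int_0^TV(\vartheta_t)\,dt+o(T)$.
\item[(c)] Let one filtered space carry $X$ on $[0,1]$, a c\`adl\`ag adapted $K$-valued process $\vartheta_t=(\Sigma_t,a_t,b_t)$, and, for each integer $T$, observation times with intensities $Ta_{t-}$ and $Tb_{t-}$. Apply the algorithm to $\sqrt T\,X_{t/T}$, with $L$ as in (b), and divide the output by $T$. The result $\hat\theta^*_T$ satisfies
\[
\sqrt T\,\big(\hat\theta^*_T-\langle X^1,X^2\rangle_1\big)\longrightarrow\Big(\int_0^1V(\vartheta_t)\,dt\Big)^{1/2}\mathcal N
\]
stably in law, where $\mathcal N$ is an independent standard normal variable.
\end{enumerate}
The same statements hold for $\hat\theta^\circ$, with $V^\circ$ in place of $V$.
\end{thm}

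The proof is in the appendix. No independence between prices, volatility and observation times is assumed.

\subsection{The exact minimax risk}

Define
\[
\mathcal R_T(\delta)=\inf_{\hat\theta}\ \sup_{\mathcal A_T(\vartheta,\delta)}\ \frac1T\,\E(\hat\theta-\theta)^2 .
\]
The infimum is over all estimators. They may be biased, and they may depend on $\vartheta$ and $\delta$. Let $\mathcal R^\circ_T(\delta)$ be the same quantity with the infimum over blind estimators.

\begin{thm}\label{thm:minimax}
For every parameter $\vartheta$,
\[
\lim_{\delta\downarrow0}\liminf_{T\to\infty}\mathcal R_T(\delta)=\lim_{\delta\downarrow0}\limsup_{T\to\infty}\mathcal R_T(\delta)=V(\vartheta),
\]
and the corresponding limits of $\mathcal R_T^\circ(\delta)$ equal $V^\circ(\vartheta)$. With $L\to\infty$ and $L/T\to0$, the estimators $\hat\theta^*$ and $\hat\theta^\circ$ attain these limits at every interior point of $K$.
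\end{thm}

\begin{proof}
\emph{Upper bound.} Take $K$ with $\vartheta$ in its interior. Along any sequence of adversaries in $\mathcal A_T(\vartheta,\delta)$ with $T\to\infty$ and $\delta\to0$, we have $\omega\le2\delta\to0$. By Theorem~\ref{thm:adaptive}(b) and the continuity of $V$, the normalised risk of $\hat\theta^*$ tends to $V(\vartheta)$. The same holds for $\hat\theta^\circ$ and $V^\circ$.

\emph{A least favourable direction.} We treat both lower bounds together, writing $V$ for either constant. Fix $\delta>0$ and a large horizon $T_0$. Let $\mathcal D$ be the $\sigma$-field of the data on $[0,T_0]$, with the nonextant prices removed in the blind case. Put $\bar\phi_h=\E[\phi_h\mid\mathcal D]$ and $Y=X^1_{T_0}X^2_{T_0}$. By Lemma~\ref{lem:score}, the $\bar\phi_h$ form a linear space of centred variables. Let $\psi$ be the projection of $Y$ onto its closure.

The variable $U=Y-\psi$ is $\mathcal D$-measurable, has mean $\rho T_0$, and is orthogonal to every $\phi_h$. By Lemma~\ref{lem:rigid}, $\psi=\hat\theta(H)-\rho T_0$ for some strategy $H$, which is blind in the blind case. Proposition~\ref{prop:cost} gives $\E\psi^2\ge VT_0-C$.

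For a simple perturbation $h$, put $\bar\theta(\varepsilon)=\E_\varepsilon\langle X^1,X^2\rangle_{T_0}=\E_\varepsilon Y$. Then $\bar\theta'(0)=\E[Y\bar\phi_h]=\E[\psi\bar\phi_h]$. Choosing $\bar\phi_h$ close to $\psi$, we obtain
\begin{equation}\label{eq:direction}
\bar\theta'(0)^2\big/\E\bar\phi_h^2\ \ge\ VT_0-C-1 .
\end{equation}

\emph{Repetition.} Let $m=\lfloor T/T_0\rfloor$. Apply the perturbation $\varepsilon h$ afresh on each of $m$ consecutive segments of length $T_0$, with prices measured from the start of the segment. Leave the remainder of $[0,T]$ unperturbed. For small $|\varepsilon|$ this adversary lies in $\mathcal A_T(\vartheta,\delta)$.

The segments provide $m$ i.i.d.\ copies of the experiment $(\PP_\varepsilon,\mathcal D)$. Every estimator under consideration is a function of these copies and of the remainder. In the blind case this holds because a point that is nonextant within its segment is nonextant in the whole schedule. The remainder is independent of the segments and its law does not depend on $\varepsilon$, so by Jensen's inequality it can be averaged out.

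We use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}. For a family that is differentiable in quadratic mean at $0$ with information $I>0$, and any estimators $\hat\mu_m$ based on $m$ i.i.d.\ copies, it states that
\[
\sup_{E\subset\mathbb R\text{ finite}}\ \liminf_{m\to\infty}\ \max_{y\in E}\ m\,\E_{y/\sqrt m}\big(\hat\mu_m-\bar\theta(y/\sqrt m)\big)^2\ \ge\ \bar\theta'(0)^2/I .
\]
Here $I=\E\bar\phi_h^2$. Apply this to $\hat\mu_m=(\hat\theta-\rho(T-mT_0))/m$, along an arbitrary sequence $T\to\infty$.

The covariations of the segments are i.i.d., and each is within $O(|\varepsilon|)$ of $\rho T_0$. For $\varepsilon=y/\sqrt m$, the random target $\theta$ therefore differs from $m\bar\theta(\varepsilon)+\rho(T-mT_0)$ by $O(1)$ in $L^2$. This is negligible at scale $\sqrt T$. By \eqref{eq:direction},
\[
\liminf_{T\to\infty}\mathcal R_T(\delta)\ge V-(C+1)/T_0 ,
\]
and likewise in the blind case. Let $T_0\to\infty$.
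\end{proof}

\subsection{Data loss and information loss}

Theorem~\ref{thm:minimax} supplies a measure of the kind sought in \cite{G}. We define the \emph{information loss}
\[
\IL=1-V/V^\circ .
\]
Discarding the nonextant prices costs as much accuracy, for the covariation per unit time, as discarding a fraction $\IL$ of the observation period.

\begin{thm}\label{thm:loss}
For all $a,b>0$ and $|\rho|<1$ the following hold.
\begin{enumerate}
\item[(a)] $V^\circ-V\ge4\rho^2(1/a+1/b)\,f$.
\item[(b)] $\frac12V_{\HY}\le\frac{1+2f}3\,V_{\HY}\le V^\circ\le V_{\HY}$.
\item[(c)] $\frac78\overline V\le V\le\overline V$, where
\[
\overline V=\frac{4\rho^2}{a+b}+\Big(\frac1a+\frac1b\Big)\Big(\chi+\sqrt{\chi^2+4pq\rho^2\chi}\Big).
\]
\item[(d)] $\displaystyle\frac{2\rho^2}{1+\rho^2}\,f\le\IL\le\frac{2\rho^2}{1+\rho^2}$. Moreover, $V=V_{\HY}$ if and only if $\rho=0$.
\item[(e)] As $|\rho|\to1$, the inequality in (a) becomes an equality, and
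\[
\IL\to\frac{3f}{1+2f}\ge\frac12,\qquad\frac{V_{\HY}}V\to\frac{5+f}{2(1-f)}\ge\frac72 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
By a change of time unit we may take $\lambda=1$, so that $a=p$ and $b=q$.

(a) Apply \eqref{eq:identity}, with the matrix $R$, to a blind strategy. Let $t_k$ have label $l$, and let $r_k$ be the first point of its run. The position has not changed since $r_k$. Hence $\bar u_k$ is a function of the history at $r_k$, plus $(\rho+\gamma_l)(X^l_{t_k}-X^l_{r_k})$. Given the schedule, this increment is independent of that history. The conditional mean of $R_{ll}\bar u_k^2$ is therefore at least
\[
R_{ll}(\rho+\gamma_l)^2(t_k-r_k)\ge4\rho\gamma_lR_{ll}(t_k-r_k)=4\rho^2(t_k-r_k).
\]
Points of label $1$ arrive at rate $p$. In the long run, each is preceded within its run by $p/q$ gaps on average, and the gaps have mean $1$. Label $2$ is symmetric. Thus
\[
\E\sum_{t_k\le t}(t_k-r_k)=\Big(\frac{p^2}q+\frac{q^2}p\Big)t+O(1)=\frac f{pq}\,t+O(1).
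\]
Integrating as in Proposition~\ref{prop:cost}, every blind strategy costs at least $(V+4\rho^2f/(pq))T-O(1)$. One of them costs $V^\circ T+O(1)$.

(b) The HY strategy is blind, so $V^\circ\le V_{\HY}$. Inserting $\alpha\ge1/b$, $\beta\ge1/a$ and $\bar v^\circ_l\ge0$ in \eqref{eq:Vo} gives
\[
V^\circ\ge2(1+\rho^2)\frac{p^2+q^2}{pq}\ge(p^2+q^2)V_{\HY}.
\]
Finally, $p^2+q^2=(1+2f)/3\ge1/2$.

(c) Put $x=R_{11}$, $y=R_{22}$, $x_0=1+\chi q/p$ and $y_0=1+\chi p/q$. By \eqref{eq:vbounds},
\begin{equation}\label{eq:sandwich}
xy_0+yx_0+2\rho^2\le V\le2xy+2\rho^2 .
\end{equation}
We have $\rho^2=\kappa xy$ and $1/(xy)=\kappa+pq(1-\kappa)^2$. Hence $pq(xy-\rho^2)^2=\chi\,xy$, with $xy>\rho^2$. Solving this quadratic shows that the right side of \eqref{eq:sandwich} is $\overline V$. It also equals $2xy(1+\kappa)$.

By \eqref{eq:R}, $px=1-q\rho^2/y$, while $px_0=1-q\rho^2$ and $1-1/y=p(1-\kappa)$. So $x-x_0=q\rho^2(1-\kappa)$, and likewise $y-y_0=p\rho^2(1-\kappa)$. Concavity of $s\mapsto s/(\kappa+(1-\kappa)s)$ gives $px+qy\le2/(1+\kappa)$. Therefore
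\[
\frac{\overline V-V}{\overline V}\le\frac{\rho^2(1-\kappa)(px+qy)}{2xy(1+\kappa)}\le\frac{\kappa(1-\kappa)}{(1+\kappa)^2}\le\frac18 .
\]
The last step is the inequality $(1-3\kappa)^2\ge0$.

(d) By (b) and \eqref{eq:VHY}, $V^\circ\le2(1+\rho^2)/(pq)$. With (a), this gives the lower bound. By \eqref{eq:sandwich},
\[
V\ge2x_0y_0=2\rho^4+2\chi/(pq),
\]
which gives the upper bound. At $\rho=0$ this also shows $V=V_{\HY}$. For $\rho\ne0$, parts (a) and (b) give $V<V_{\HY}$.

(e) As $|\rho|\to1$, the quadratic in (c) gives $xy\to1$. Since $x,y\ge1$, both tend to $1$. By Lemma~\ref{lem:filter}, $\bar v_l$ and $\bar v_l^\circ$ tend to $0$. Hence $V\to4$.

By \eqref{eq:ab}, every limit point $(\xi,\eta)$ of the bounded pair $(\alpha-1/b,\beta-1/a)$ satisfies $\xi=\eta/(1+a\eta)$ and $\eta=\xi/(1+b\xi)$, with $\xi,\eta\ge0$. This forces $\xi=\eta=0$. Hence $V^\circ\to4(p^2+q^2)/(pq)$. Also $V_{\HY}\to4/(pq)-2$. Substituting $pq=(1-f)/3$ gives the assertions.
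\end{proof}

\subsection{Numerical comparison}

Table~1 evaluates Theorem~\ref{thm:loss} for the four pairs of rates tabulated in \cite{G}. The entries come from the formulas and involve no simulation. The last row uses $V\le\overline V$.

\begin{center}
Table 1.\quad Data loss, information loss, and inefficiency of the HY-estimator.

\medskip
\begin{tabular}{lcccc}
\hline
$(a,b)$&$(1,1)$&$(1,1/2)$&$(1,1/4)$&$(1,1/10)$\\
\hline
data loss $f$&$1/4$&$1/3$&$13/25$&$91/121$\\
$\IL$ as $|\rho|\to1$&$1/2$&$3/5$&$13/17$&$91/101$\\
$V_{\HY}/V$ as $|\rho|\to1$&$3.5$&$4$&$5.75$&$11.6$\\
$V_{\HY}/V$ at $\rho=0.9$&$\ge2.23$&$\ge2.45$&$\ge3.12$&$\ge4.63$\\
\hline
\end{tabular}
\end{center}

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:adaptive}}

We treat both versions together, writing $\gamma_l$ and $V$ for either choice. The constants $C,c>0$ and $r\in(0,1)$ depend only on $K$.

\emph{Step 1: pathwise contraction.} Put $d=X-\hat X$ and $z=(d,e)\in\mathbb R^4$. Between points, $z$ moves by $(dX,J\,dX)$. Use units in which the working variances are $1$. At a point with label $l$, the algorithm performs in order
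\[
d^{l'}\gets d^{l'}-g_kd^l,\qquad d^l\gets0,\qquad e^l\gets d^{l'}-\gamma_le^{l'} .
\]
The blind version omits the last update except at the first point of a run. Here $g_k=\rho$ inside a run, and $g_k=\rho\tau_k/(\tau_k+v_{k-1})$ at its first point. So each point multiplies $z$ by a matrix.

Consider products of these matrices alone. After the first point of an $l$-run, the state is determined by $(x,y)=(d^{l'},e^{l'})$. The other points of the run leave it unchanged. The first point of the next run maps it to $(-g_kx,\ x-\gamma_ly)$. This map is triangular, and its diagonal entries are bounded by $\max_K|\rho|<1$.

An initial incomplete run contributes a bounded factor, since only its first matrix has any effect. Each change of working parameter also contributes a bounded factor. The product over a time interval $I$ therefore has norm at most
\begin{equation}\label{eq:contract}
C^{1+|I|/L}\,r^{\nu(I)},
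\end{equation}
where $\nu(I)$ is the number of runs that begin in $I$.

\emph{Step 2: moments.} The intensities are bounded below. Given the past, each unit interval thus contains both labels with probability at least $c$. Hence $\E\,r^{\nu(I)}\le Ce^{-c|I|}$, and for $L\ge L_0$ the bound \eqref{eq:contract} has $L^8$ norm at most $Ce^{-c|I|}$.

Cut $[0,t]$ at the points and at $t-1,t-2,\dots$. Then $z_t$ is the sum, over the pieces, of $(\Delta X,J\Delta X)$ multiplied by the product of the later matrices. Within one unit interval, $\sum|\Delta X|$ is at most the oscillation of $X$ times one plus the number of points. This is bounded in $L^8$, because $\Sigma_t$ and the intensities are bounded above.

The inequalities of H\"older and Minkowski now give $\sup_t\|z_t\|_4\le C$. They also show that the increments before $t-w$ contribute at most $Ce^{-cw}$ in $L^4$. With \eqref{eq:err}, this proves (a).

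\emph{Step 3: the working parameter.} The age of $\check X^l_t$ has an exponential tail, so $\|\check X_t-X_t\|_4\le C$. Replacing $\check X$ by $X$ therefore changes the normalised realized covariance by $O(L^{-1/4})$ in $L^1$. After this replacement, its difference from the block average of $\Sigma_t$ is a sum of $\sqrt L$ martingale differences, each of $L^2$ norm $O(L^{-1/2})$. The normalised counts have error $O(L^{-1/2})$. Projection onto $K$ does not increase these errors. So for $t$ in block $j\ge1$,
\begin{equation}\label{eq:pilot}
\eta_t:=\E\sup_{jL\le u\le t}|\vartheta_u-\hat\vartheta_j|\le CL^{-1/4}+\E\,\osc_{[(t-2L)_+,t]}\vartheta .
\end{equation}

\emph{Step 4: coupling.} Fix a large $w$. Let $t$ lie in block $j\ge1$, with $s=t-2w\ge jL$. Write $\hat\vartheta_j=(\hat\Sigma,\hat a,\hat b)$; this is $\F_s$-measurable. On $[s,t]$, put
\[
X'_u=\hat\Sigma^{1/2}\int_s^u\Sigma_v^{-1/2}\,dX_v .
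\]
Using auxiliary randomness, delete and add points to obtain counting processes with intensities exactly $\hat a$ and $\hat b$. By the L\'evy--Watanabe characterisation, these processes and $X'$ have law $\PP_{\hat\vartheta_j}$ given $\F_s$. Let $e'$ be the process $e$ of Algorithm~1 started afresh at time $s$ on these inputs, with parameter $\hat\vartheta_j$.

The two schedules agree on $(s,t]$ except with probability $Cw\eta_t$. The distance $D=\sup_{[s,t]}|X_u-X_s-X'_u|$ satisfies $\E D^2\le Cw\eta_t$. Outside a further event of probability $O(1/w)$, all of the following hold:
\begin{itemize}
\item at least $cw$ runs begin in $(s,t-w]$;
\item $(t-w,t]$ contains at most $w^2$ points, each with $\tau_k\ge w^{-2}$;
\item the oscillation of $X$ on $[s,t]$ is at most $w$.
\end{itemize}

Work on the intersection of these good events. From the first change of label within $(s,t]$, the two algorithms use the same parameter. At that point both values of $v_k$ are at most $2w$. By the Lipschitz property of \eqref{eq:v}, they differ by $O(e^{-cw})$ from time $t-w$ onward.

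The gain $g_k$ is $\tau_k^{-1}$-Lipschitz in $v_{k-1}$, and all partial matrix products on $(t-w,t]$ are bounded by Step~1. The contributions of $(t-w,t]$ to $e_t$ and $e'_t$ therefore differ by at most a fixed polynomial in $w$ times $e^{-cw}+D$. Step~2 controls the earlier contributions and the exceptional events. Consequently
\begin{equation}\label{eq:couple}
\|e_t-e_t'\|_2\to0\quad\text{as }\eta_t\to0\text{ and then }w\to\infty,
\end{equation}
uniformly over adversaries, $t$ and $L$.

Let $k_\vartheta(t)=\E_\vartheta[e_t^\top\Sigma e_t]$ for Algorithm~1 run with the true parameter. The same comparison, applied under $\PP_\vartheta$ with $\eta_t=0$, shows that $\sup_{t\ge2w}|k_\vartheta(t)-k_\vartheta(2w)|\to0$ as $w\to\infty$, uniformly on $K$. By Proposition~\ref{prop:cost}, the time averages of $k_\vartheta$ tend to $V(\vartheta)$. So $k_\vartheta(2w)\to V(\vartheta)$ uniformly on $K$. Finally,
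\begin{equation}\label{eq:cond}
\E[e_t'^\top\hat\Sigma e_t'\mid\F_s]=k_{\hat\vartheta_j}(2w),\qquad\E[e_t'\mid\F_s]=0 .
\end{equation}
The second identity holds because $e_t'$ is linear in $X'$ given the schedule.

\emph{Step 5: averaging.} Let $Y_t$ be either $e_t^\top\Sigma_te_t-V(\vartheta_t)$ or a coordinate of $\Sigma_te_t$. It is adapted and bounded in $L^2$. Assume the hypotheses of (b) and fix $w$. By \eqref{eq:pilot}, all but a vanishing fraction of the times $t\in[0,T]$ satisfy the conditions of Step~4 with $\eta_t$ arbitrarily small. From \eqref{eq:couple}, \eqref{eq:cond} and the uniform continuity of $V$ on $K$, we get
\[
\lim_{w\to\infty}\limsup_{T\to\infty}\frac1T\int_{2w}^T\big\|\E[Y_t\mid\F_{t-2w}]\big\|_1\,dt=0 .
\]
The variables $Y_t-\E[Y_t\mid\F_{t-2w}]$ are uncorrelated at lags above $2w$, so their time average is $O(\sqrt{w/T})$ in $L^2$. Hence
\begin{equation}\label{eq:lln}
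\frac1T\int_0^{xT}Y_t\,dt\to0\quad\text{in }L^1,\qquad0\le x\le1 .
\end{equation}
With \eqref{eq:err}, this proves (b).

In (c), the rescaled prices form an adversary on $[0,T]$ with parameter process $\vartheta_{t/T}$. A c\`adl\`ag path has countably many jumps, so $\omega\to0$ by dominated convergence. In the original scale, let $Z^T_x=\sqrt T\int_0^xe_{t-}^\top dX_t$. By \eqref{eq:lln},
\[
\langle Z^T\rangle_x\to\int_0^xV(\vartheta_t)\,dt,\qquad\langle Z^T,X\rangle_x\to0
\]
in probability. Moreover, the continuous martingale $Z^T$ is orthogonal to every bounded martingale that is orthogonal to $X$. By \cite[Theorem IX.7.3]{JS}, these three properties imply stable convergence to a conditionally Gaussian martingale with that quadratic variation. This proves (c).\qed

\begin{thebibliography}{99}
\bibitem{Be} L. Bergomi. Correlations in asynchronous markets. \emph{Risk}, 2010.
\bibitem{Bi} M. Bibinger. Asymptotics of asynchronicity. arXiv:1106.4222, 2011.
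\bibitem{BHMR} M. Bibinger, N. Hautsch, P. Malec and M. Rei\ss. Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. \emph{Ann. Statist.} 42 (2014), 1312--1346.
\bibitem{DY} A. Dalalyan and N. Yoshida. Second-order asymptotic expansion for a non-synchronous covariation estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47 (2011), 748--789. arXiv:0804.0676.
\bibitem{DjY} H. Djellout and S. Yang. Moderate deviations and the one-gap phenomenon for the Hayashi--Yoshida estimator under Poisson sampling. arXiv:2612.07201, 2026.
\bibitem{Fu} M. Fukasawa. Discretization error of stochastic integrals. \emph{Ann. Appl. Probab.} 21 (2011), 1436--1465.
\bibitem{G} E. Georgiadis. A note on asynchronous challenges: unveiling formulaic bias and data loss in the Hayashi--Yoshida estimator. arXiv:2404.18233, 2024.
\bibitem{HK} T. Hayashi and S. Kusuoka. Consistent estimation of covariation under nonsynchronicity. \emph{Stat. Inference Stoch. Process.} 11 (2008), 93--106.
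\bibitem{HY05} T. Hayashi and N. Yoshida. On covariance estimation of non-synchronously observed diffusion processes. \emph{Bernoulli} 11 (2005), 359--379.
\bibitem{HY08} T. Hayashi and N. Yoshida. Asymptotic normality of a covariance estimator for nonsynchronously observed diffusion processes. \emph{Ann. Inst. Statist. Math.} 60 (2008), 367--406.
\bibitem{HY11} T. Hayashi and N. Yoshida. Nonsynchronous covariation process and limit theorems. \emph{Stochastic Process. Appl.} 121 (2011), 2416--2454.
\bibitem{Ho} W. Hoeffding. Some incomplete and boundedly complete families of distributions. \emph{Ann. Statist.} 5 (1977), 278--291.
\bibitem{IW} N. Ikeda and S. Watanabe. \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed. North-Holland, 1989.
\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{Ka} T. Kanatani. Optimally weighted realized volatility. Working paper, Hiroshima University, 2005.
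\bibitem{O} T. Ogihara. Local asymptotic mixed normality property for nonsynchronously observed diffusion processes. \emph{Bernoulli} 21 (2015), 2024--2072.
\bibitem{OY} T. Ogihara and N. Yoshida. Quasi-likelihood analysis for nonsynchronously observed diffusion processes. \emph{Stochastic Process. Appl.} 124 (2014), 2954--3008.
\bibitem{PM} Y. Potiron and P. A. Mykland. Estimation of integrated quadratic covariation with endogenous sampling times. \emph{J. Econometrics} 197 (2017), 20--41.
\bibitem{Sch} M. Schweizer. Variance-optimal hedging in discrete time. \emph{Math. Oper. Res.} 20 (1995), 1--32.
\bibitem{Si} B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry. Kalman filtering with intermittent observations. \emph{IEEE Trans. Automat. Control} 49 (2004), 1453--1464.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
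\bibitem{Wo} W. M. Wonham. On the separation theorem of stochastic control. \emph{SIAM J. Control} 6 (1968), 312--326.
\end{thebibliography}

\end{document}
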